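\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsthm,amsmath,amsfonts}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\LOD}{\mathrm{LOD}}
\newcommand{\emax}{\epsilon_{\max}}

\begin{document}

\title{The Price of Unknown Viral Loads in\\ Constrained Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In pooled screening, a pool tests positive only if its diluted viral load reaches the limit of detection (LOD). The informative pools therefore depend on the viral loads, which are unknown when the pools are designed. We ask how many additional tests this costs in the model of Li, Chai, Rao and Zhang, where dispensed volumes have relative errors of size $\sigma$. The benchmark is the best non-adaptive scheme that is told the LOD, the error law and the list of loads, but not which sample carries which load. For $n$ samples, we show that the cost is a factor of $1/\sigma$ up to logarithms, provided that $\sigma\geq 50/n$ and that the errors are truncated far in their Gaussian tails. One pooling design with a linear-time score decoder attains this factor for every load vector with at most $n/2$ positives. It uses neither the loads, the sparsity level, the LOD nor $\sigma$. The guarantee holds separately for each positive sample, including those below the LOD, and for each comparison of two loads. Conversely, no design improves on $1/\sigma$ by more than a logarithmic factor. We also show that scoring a Bernoulli design can lose a factor of $n$ for every choice of its parameters, and that with exact dispensing every design can lose a factor of $n/\log n$.
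\end{abstract}

\section{Introduction}
During an outbreak, the reach of a screening program is limited by the number of assays that laboratories can run. Group testing \cite{dorfman} saves assays by testing mixtures of samples, and non-adaptive schemes fix all the pools in advance so that one round is enough. In the Boolean model, a pool is positive exactly when it contains a positive sample. Then $\mathcal{O}(k\log n)$ tests identify $k$ positives among $n$ samples, and a good design needs no information about the population other than $n$ and $k$ \cite{survey}.

Several models let the outcome depend on more than the presence of a positive. In threshold group testing \cite{damaschke}, a pool must contain a prescribed number of positives. Sharp results for this model were recently obtained by van der Hofstad et al. \cite{hofstad} and Coja-Oghlan et al. \cite{coja}, and Tran et al. \cite{tran} studied thresholds that can be selected. Gerbner et al. \cite{gerbner} and Morjaria et al. \cite{morjaria} let the outcome depend on the fraction of positives in the pool. Cheng et al. \cite{cheng} considered an arbitrary monotone function of the number of positives. Their scheme is order-optimal for all noisy test functions and for several noiseless ones, and it is tuned using the test function and the exact value of $k$. In all these models the positive samples are interchangeable.

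Actual viral loads differ by orders of magnitude. Li, Chai, Rao and Zhang \cite{li} proposed a model in which each sample has its own load, the dispensed volumes have multiplicative errors, and the concentration in a pool is compared with the limit of detection ($\LOD$). They decode a Bernoulli design by scoring each sample, and they give a blind variant that does not use $k$. The admissible pooling probabilities, however, depend on the $\LOD$ and on the distribution of the loads. Related work \cite{losc} controls dilution by prescribing the pool size.

Unequal loads make the design problem delicate. Suppose that $\LOD=1$. A sample of load $1/2$ tests negative on its own. Mixed with a sample of load $7/4$, it gives a positive pool, whereas an uninfected sample gives a negative one. Thus one positive can act as a \emph{helper} that exposes another, but only in pools of the right size and composition. A designer who knew the list of loads could aim for such pools. This raises a question that, to our knowledge, has not been studied: \emph{how much worse off is a designer who knows nothing about the loads?}

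We find that the answer is set by the relative dispensing error $\sigma$. Our contributions are the following.
\begin{enumerate}
\item For an arbitrary load vector $x$, we give an explicit lower bound on the number $m^*(x)$ of tests needed by a non-adaptive scheme that knows $x$ up to the order of its entries.
\item We construct one design and one decoder that recover the support of every $x$ from $\widetilde{\mathcal{O}}(m^*(x)/\sigma)$ tests, under a condition on the truncation of the errors. With fewer tests, the scheme still finds each positive whose own lower bound is small enough, and it avoids false positives.
\item We prove that the factor $1/\sigma$ is necessary up to a logarithm, for every budget of at least $1/\sigma$ tests and for arbitrary designs and decoders.
\item We evaluate the bounds for log-normal loads, show that scoring a Bernoulli design does not have the same guarantee, and show that the truncation condition cannot be dropped.
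\end{enumerate}

Several ingredients come from earlier work. Competing with an algorithm that knows the instance up to a permutation is a standard formulation in distribution estimation \cite{orlitsky,valiant}. Our score is that of \cite{li}, a form of separate decoding of items \cite{scarlett}. Combining a fixed random set with many varying sets follows the reference groups used by Chan et al. \cite{chan} for stochastic threshold tests. The lower bounds use Le Cam's two-point method \cite{tsybakov}. The main new step is a resampling inequality (Lemma~\ref{lem:resample}), which produces the factor $1/\sigma$ for all load vectors at once.

Section~\ref{sec:model} states the model and the question. Section~\ref{sec:known} treats known loads, and Section~\ref{sec:blind} gives the blind algorithm and the matching lower bound. Section~\ref{sec:examples} contains examples, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendices.

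\textit{Notation:} We write $[n]=\{1,\ldots,n\}$, use calligraphic letters for sets, and let $\II(\cdot)$ be the indicator function. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences, while subscripted constants are fixed. The notation $\widetilde{\mathcal{O}}$ hides powers of $\ln(mn/\delta)$, where $m$ is the number of tests and $\delta$ is the failure probability. The squared Hellinger distance is $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

\section{Problem Formulation}\label{sec:model}
\subsection{System Model}
Let $x\in[0,\infty)^n$ be the vector of viral loads, with support $\cS$. We assume throughout that $n\geq4$ and $1\leq k=|\cS|\leq n/2$. The loads are otherwise arbitrary. Given a pooling matrix $A\in\{0,1\}^{m\times n}$, the outcome of test $i$ in the model of \cite{li} is
\begin{equation}\label{eq:model}
y_i=\II\left(\frac{\sum_{j}(1+\epsilon_{i,j})A_{i,j}x_j}{\sum_{j}(1+\epsilon_{i,j})A_{i,j}}\geq\LOD\right).
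\end{equation}
The errors $\epsilon_{i,j}$ are independent, with law $\mathcal{N}(0,\sigma^2)$ conditioned on $[-\emax,\emax]$, and we take $\emax\leq1/2$. An empty pool is negative.

We measure loads in units of the $\LOD$ and put $w_j=x_j-1$. A nonempty pool is then positive if and only if $\sum_j(1+\epsilon_{i,j})A_{i,j}w_j\geq0$. Since $1+\epsilon_{i,j}\in[1/2,3/2]$, a pool is surely positive if its mean load is at least $3$, and surely negative if its mean load is below $1/3$.

For $\delta\in(0,1/4]$, let $\Lambda=\lceil\ln(mn/\delta)\rceil$. Our main results assume that
\begin{equation}\label{eq:cond}
0<2\sigma\sqrt{\Lambda}\leq\emax.
\end{equation}
For the values $\sigma=0.01$ and $\emax=0.1$ used in \cite{li}, this holds whenever $mn/\delta\leq e^{25}$.

\begin{remark}
Each sample keeps its load in all tests. The analysis in \cite{li} averages the outcome probabilities over a log-normal law and then treats the tests as independent, which corresponds to drawing new loads for every test. Those guarantees do not carry over to fixed loads. Indeed, with positive probability all $k$ loads are below the $\LOD$, and then every test is negative, whatever the value of $m$.
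\end{remark}

\subsection{The Price of Unknown Loads}
A \emph{scheme} consists of a possibly random pooling matrix and an arbitrary decoder. It \emph{recovers} $x$ if it outputs the support with probability at least $3/4$ when the entries of $x$ are assigned to the samples in uniformly random order. Let $m^*(x)\in\mathbb{N}\cup\{\infty\}$ be the least number of tests of a scheme that recovers $x$. This \emph{informed} scheme may depend on the list of loads, the $\LOD$ and the error law.

For a given error law, the \emph{price of unknown loads} $\rho(n,m)$ is the infimum of all $\rho$ for which a single scheme with at most $m$ tests recovers every $x$ with $m^*(x)\leq m/\rho$. Our aim is to determine $\rho(n,m)$.

\section{Lower Bound for Known Viral Loads}\label{sec:known}
We first measure how much one test can reveal about a pair of samples. For a set $\cQ$ of samples, define its \emph{critical load} by
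\begin{equation}\label{eq:kappa}
\kappa(\cQ)=1-\frac{\sum_{i\in\cQ}(1+\epsilon_i)w_i}{1+\epsilon_0},
\end{equation}
where $\epsilon_0$ and the $\epsilon_i$ are independent dispensing errors. If one more sample, with load $t$ and error $\epsilon_0$, is added to $\cQ$, the pool is positive exactly when $\kappa(\cQ)\leq t$.

Fix $j,l$ with $x_j>x_l$, and let $\cU=[n]\setminus\{j,l\}$. For $\cQ\subseteq\cU$, the pools $\cQ\cup\{j\}$ and $\cQ\cup\{l\}$ are positive with probabilities
\begin{equation*}
p_1(\cQ)=\PP(\kappa(\cQ)\leq x_j),\qquad p_0(\cQ)=\PP(\kappa(\cQ)\leq x_l).
\end{equation*}
In particular, $p_1\geq p_0$. The squared Hellinger distance between the two outcomes is
\begin{equation*}
h(\cQ)=(\sqrt{p_1}-\sqrt{p_0})^2+(\sqrt{1-p_0}-\sqrt{1-p_1})^2.
\end{equation*}
For $0\leq N\leq n-2$, let $\cQ$ be a uniform $N$-subset of $\cU$ and put
\begin{equation}\label{eq:info}
I_{j,l}(N)=\pi_N\,\EE[h(\cQ)],\quad \pi_N=\frac{(N+1)(n-1-N)}{n(n-1)}.
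\end{equation}
Here $\pi_N$ is the probability that a random pool of size $N+1$ contains $j$ but not $l$. We set $I_{j,l}(N)=0$ for other $N$, and $I_{j,l}=\max_N I_{j,l}(N)$. For $j\in\cS$, the value $I_{j,l}$ is the same for all $l\notin\cS$, and we denote it by $I_j$. Finally, let $I(x)=\min_{j\in\cS}I_j$.

\begin{theorem}[Known Viral Loads]\label{thm:known}
Let $j\in\cS$ and $l\notin\cS$. If a scheme with pool sizes $N_1+1,\ldots,N_m+1$ recovers $x$, then
\begin{equation}\label{eq:lecam}
\EE\Big[\sum_{i=1}^m I_{j,l}(N_i)\Big]\geq\frac18.
\end{equation}
Consequently, $m^*(x)\geq1/(8I(x))$. Likewise, for any pair with $x_j>x_l$, at least $1/(8I_{j,l})$ tests are needed to decide with probability $3/4$ which of the two samples has the larger load.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:known}.
\end{proof}

\section{Blind Decoding Algorithm for Unknown Viral Loads}\label{sec:blind}
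The bound of Theorem~\ref{thm:known} lets the designer choose the best pool size, and its proof gives the decoder the load of every other sample. In this section we approach the bound with neither advantage.

\subsection{Block-Score Support Recovery Algorithm}
The tests are divided into blocks. All pools of a block share a random \emph{base}, to which a much smaller random \emph{probe} is typically added. Most bases leave the pools far from the $\LOD$. Some bring them close to it, and then the scores within that block separate the samples. Each block is scored separately, so the uninformative blocks add no noise to the informative ones.

Each pool is also prepared and tested $r$ times, and the outcomes are merged by OR or by AND. This handles pools that are informative but almost always negative, or almost always positive. Both rules preserve monotonicity in the load.

The parameters are
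\begin{equation*}
T=40\Lambda,\qquad u=\Big\lfloor\frac{n-2}{2T}\Big\rfloor,\qquad m_0=\frac{m}{|\cR|^2},
\end{equation*}
where $\cR=\{1,2,4,\ldots\}\cap[1,m]$. Let $\mathsf{H}_a$ be the distribution on $\{0,\ldots,a\}$ whose mass at $i$ is proportional to $1/(1+\min\{i,a-i\})$. For a block with $M$ probes of size $g+1$, define
\begin{equation}\label{eq:tau}
\varpi_g=\frac{(g+1)(u+1-g)}{(u+2)(u+1)},\quad \tau=\sqrt{12\varpi_gM\Lambda}+2\Lambda.
\end{equation}
Algorithm~\ref{alg} gives the design and the decoder. We write $j\succ l$ for the declaration that $x_j>x_l$.

\begin{algorithm}
\caption{Block-Score Support Recovery Algorithm}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Number of samples $n$, budget $m$, failure probability $\delta$.
\ENSURE Estimated support $\hat{\cS}$, initially empty.
\FOR{each $(r,M)\in\cR^2$ and each of $\lfloor m_0/(rM)\rfloor$ independent blocks}
\STATE Draw independently $b\sim\mathsf{H}_{n-u-2}$, $g\sim\mathsf{H}_u$ and a uniform $(u+2)$-subset $\cV$ of $[n]$;
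\STATE Draw a uniform $b$-subset $\cB$ of $[n]\setminus\cV$;
\STATE Draw independent uniform $(g+1)$-subsets $\cG_1,\ldots,\cG_M$ of $\cV$;
\STATE Prepare and test each pool $\cB\cup\cG_i$ exactly $r$ times;
\FOR{each of the rules OR and AND}
\STATE Merge the $r$ outcomes of pool $i$ into $Y_i\in\{0,1\}$;
\STATE $X_j\leftarrow\sum_{i:\,j\in\cG_i}(2Y_i-1)$ for $j\in\cV$;
\STATE Declare $j\succ l$ whenever $X_j-X_l>\tau$;
\STATE Add to $\hat{\cS}$ every $j$ with $X_j-\min_{l\in\cV}X_l>\tau$;
\ENDFOR
\ENDFOR
\RETURN $\hat{\cS}$.
\end{algorithmic}
\end{algorithm}

No pool depends on an outcome, so the scheme is non-adaptive. It uses at most $m$ tests. The relation $\succ$ is stored implicitly through the scores, and computing $\hat{\cS}$ takes $\mathcal{O}(mn)$ operations.

\subsection{Theoretical Performance Guarantees}
Let $s(\cQ)=\sum_{i\in\cQ}w_i$ and $q(\cQ)=\sum_{i\in\cQ}w_i^2$. Write $s,q$ for their values at $\cQ$ and $s',q'$ for their values at $\cQ'$. We say that $\cQ'$ is \emph{close to} $\cQ$ if
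\begin{equation}\label{eq:close}
|q'-q|\leq\frac{q}{2\Lambda},\qquad |s'-s|\leq\sigma\sqrt{\frac{q+s^2}{\Lambda}}.
\end{equation}
The first lemma shows that the dispensing errors make close sets behave alike.

\begin{lemma}[Stability]\label{lem:stable}
Assume \eqref{eq:cond}. There is an absolute constant $C_1\geq1$ such that, if $\cQ,\cQ'\subseteq\cU$ and $\cQ'$ is close to $\cQ$, then every interval $\mathcal{A}\subseteq\mathbb{R}$ satisfies
\begin{equation*}
\PP(\kappa(\cQ')\in\mathcal{A})\leq C_1\big(\PP(\kappa(\cQ)\in\mathcal{A})+1/m\big).
\end{equation*}
The same inequality holds with $\cQ$ and $\cQ'$ exchanged.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:stable}.
\end{proof}

The second lemma compares pools of one prescribed size with a base and a probe whose sizes are only roughly right. Fix $j,l$ with $x_j>x_l$ and $N\in\{0,\ldots,n-2\}$. Put $\bar N=\min\{N,n-2-N\}$ and $J=\lfloor\bar N/(4T)\rfloor$, so that $4J\leq u$. Let
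\begin{equation*}
\cJ=\begin{cases}\{J,\ldots,2J\},&N\leq(n-2)/2,\\ \{u-2J,\ldots,u-J\},&N>(n-2)/2.\end{cases}
\end{equation*}
In the \emph{reference experiment}, $g$ and $g'$ are independent and uniform on $\cJ$, and $\cV'$ is an independent uniform $u$-subset of $\cU$. Given these, we draw independently a uniform $(N-g)$-subset $\cB$ of $\cU\setminus\cV'$ and a uniform $g'$-subset $\cG'$ of $\cV'$.

\begin{lemma}[Resampling]\label{lem:resample}
Assume \eqref{eq:cond}. Let $\cE$ be a family of $N$-subsets of $\cU$ on which $p_0<1$, and let $\PP(\cE)$ be its fraction among all $N$-subsets. Let $\cE^+$ consist of the subsets of $\cU$ that are close to a member of $\cE$. In the reference experiment,
\begin{equation*}
F=\PP(\cB\cup\cG'\in\cE^+\mid\cV',\cB,g')
\end{equation*}
satisfies
\begin{equation}\label{eq:resample}
\EE[F^2]\geq\frac{c\sigma}{\Lambda^2}\Big(\PP(\cE)-\frac1m\Big).
\end{equation}
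\end{lemma}
\begin{proof}
See Appendix~\ref{app:resample}.
\end{proof}

The second moment is the relevant quantity because the number of probes that a block needs is inversely proportional to the square of its signal. Guessing the pool size can cost a factor of $1/\sigma$, and the fluctuation of the probe can cost another. Inequality \eqref{eq:resample} shows that the two together cost only one such factor.

\begin{theorem}[Unknown Viral Loads]\label{thm:blind}
There is an absolute constant $C_0$ with the following property. Assume \eqref{eq:cond} and fix any $x$. With probability at least $1-\delta$, every declaration $j\succ l$ made by Algorithm~\ref{alg} is correct, and $j\succ l$ is declared for every pair with $x_j>x_l$ and
\begin{equation}\label{eq:main}
m\geq\frac{C_0\Lambda^{11}}{\sigma I_{j,l}}.
\end{equation}
On this event, $\hat{\cS}\subseteq\cS$, and $\hat{\cS}$ contains every $j\in\cS$ with $m\geq C_0\Lambda^{11}/(\sigma I_j)$. In particular, $\PP(\hat{\cS}=\cS)\geq1-\delta$ whenever
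\begin{equation}\label{eq:compete}
m\geq\frac{8C_0\Lambda^{11}}{\sigma}\,m^*(x).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:blind}.
\end{proof}

\begin{remark}
When $1/\sigma$ is polylogarithmic, Algorithm~\ref{alg} is optimal up to logarithms on every instance, and $1/I(x)$ determines $m^*(x)$ to the same accuracy. A positive that is very hard to detect does not weaken the guarantee for the others. The scheme also orders the positives by load, and each comparison is made within a factor $\widetilde{\mathcal{O}}(1/\sigma)$ of its own lower bound.
\end{remark}

\begin{remark}
The guarantee passes to every exchangeable prior on the loads. If a scheme designed for that prior has $m'$ tests and error probability $\eta$, Markov's inequality gives $m^*(x)\leq m'$ with probability at least $1-4\eta$. Hence Algorithm~\ref{alg} has error probability at most $4\eta+\delta$ once $m\geq8C_0\Lambda^{11}m'/\sigma$.
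\end{remark}

\subsection{Matching Lower Bound}
The dependence on $\sigma$ in \eqref{eq:compete} cannot be improved, even if the list of loads is revealed to the decoder after the pools have been chosen.

\begin{theorem}[Price of Unknown Loads]\label{thm:price}
Let $n$ be sufficiently large, $\sigma\geq50/n$ and $m\geq1/\sigma$, and assume \eqref{eq:cond} with $\delta=1/4$. For every random pooling matrix with at most $m$ rows, there is a load vector $x$ with $m^*(x)\leq C\sigma m\ln n$ that no decoder recovers from that matrix. Consequently,
\begin{equation}\label{eq:price}
\frac{c}{\sigma\ln n}\leq\rho(n,m)\leq\frac{C\ln^{11}(mn)}{\sigma}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:price}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:price} concerns a ratio, and it does not say that less accurate dispensing saves tests. Larger errors limit how precisely an informed designer can aim at the $\LOD$, and so they reduce the value of knowing the loads.
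\end{remark}

\section{Analytical Examples}\label{sec:examples}
We now apply the bounds in three settings. The results of this section are proved in Appendix~\ref{app:examples}.

\subsection{Log-Normal Viral Loads}
With a fixed log-normal law and growing $k$, some positives fall below the $\LOD$, so individual testing fails. Exact recovery by pooling remains possible, at a cost of about $n^2/k$ tests. The cost decreases with $k$ because additional positives supply helpers.

\begin{proposition}\label{prop:lognormal}
Let $k=\lceil n^\theta\rceil$ with $\theta\in(0,1)$, and draw the positive loads independently from a fixed nondegenerate log-normal law. Fix $\emax$ and $\delta$, and let $\sigma=n^{-o(1)}$ with $\sigma\sqrt{\ln n}\to0$. With probability $1-o(1)$ over the loads, $m^*(x)=n^{2-\theta+o(1)}$, and Algorithm~\ref{alg} with $n^{2-\theta+o(1)}$ tests has error probability at most $\delta$.
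\end{proposition}

\subsection{Comparison with Bernoulli Designs}
The score-based and max-gap algorithms of \cite{li} use a Bernoulli matrix. They reward a sample for each positive pool that contains it, penalize it for each negative one, and return the samples with the highest scores. Tuning these algorithms to the instance does not yield the guarantee of Theorem~\ref{thm:blind}.

\begin{proposition}\label{prop:bernoulli}
Let $\emax\leq1/10$ and let $n$ be sufficiently large. There is an $x$ with $m^*(x)\leq n^2$ that these algorithms cannot recover from fewer than $cn^3$ tests, for any pooling probability, reward and penalty. Ties may be broken by index or at random.
\end{proposition}

\subsection{The Role of the Error Distribution}
Neither inequality in \eqref{eq:cond} can simply be removed. Without errors, an informed designer can aim exactly at the $\LOD$. With a fixed truncation, the designer can aim at the sharp edge of the error distribution.

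\begin{proposition}\label{prop:edge}
The following hold for all sufficiently large $n$.
\begin{enumerate}
\item If $\sigma=0$, then $\rho(n,m)\geq cn/\ln n$ for some $m=\Theta(n)$.
\item If $\sigma>0$ and $\emax>0$ are fixed, then $\rho(n,m)=\Omega(\sqrt n/\ln^2n)$ for some $m=\Theta(n^2/\ln n)$. Here the constants depend on $\sigma$ and $\emax$.
\end{enumerate}
\end{proposition}

\section{Conclusion}\label{sec:conclusion}
We compared blind and informed non-adaptive group testing under dilution, a limit of detection and dispensing errors. Under \eqref{eq:cond} and for $\sigma\geq50/n$, not knowing the viral loads costs a factor of $1/\sigma$ up to logarithms, and scoring samples within random blocks attains this factor on every instance. The logarithmic exponent has not been optimized, and the upper bound is not intended as a numerical prescription for laboratory population sizes. It remains open to find the correct logarithmic factor, and to determine the price when $\sigma\ll1/n$ or when the truncation is fixed.

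\appendices
\section{Proof of Theorem~\ref{thm:known}}\label{app:known}
We use the following standard facts \cite{tsybakov}. The total variation distance satisfies $H^2/2\leq\mathrm{TV}\leq H$. Moreover, $H^2$ is jointly convex, is subadditive over product measures, and does not increase when a function is applied to the observation.

\begin{proof}
Condition on $A$ and on the assignment of the loads to the samples. Compare this assignment with the equally likely one in which $x_j$ and $x_l$ are exchanged. The correct answers differ, so the two success probabilities sum to at most $1+H$, where $H$ is the Hellinger distance between the two laws of $y$.

Only pools containing exactly one of the two samples contribute to $H^2$. Such a pool contributes at most $h(\cQ)$, where $\cQ$ is the set of its other members. Under the random assignment, pool $i$ is of this kind with probability $2\pi_{N_i}$, and $\cQ$ is then a uniform $N_i$-subset of $\cU$. By Jensen's inequality, the success probability is at most
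\begin{equation*}
\frac12+\frac12\Big(2\,\EE\Big[\sum_iI_{j,l}(N_i)\Big]\Big)^{1/2}.
\end{equation*}
This proves \eqref{eq:lecam}. The argument applies equally to deciding the order of any two distinct loads. The remaining claims follow from $I_{j,l}(N_i)\leq I_{j,l}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:stable}}\label{app:stable}
\begin{proof}
If $q=0$, then $q'=0$ and both critical loads equal $1$. Assume that $q>0$. A truncated error is within total variation distance $\exp(-\emax^2/(2\sigma^2))\leq e^{-2\Lambda}$ of an untruncated one. Removing the truncation therefore changes each probability by at most $ne^{-2\Lambda}\leq1/m$, and it suffices to treat Gaussian errors.

Condition \eqref{eq:cond} gives $\sigma\leq1/(4\sqrt\Lambda)$. Put $\lambda=1+(s'-s)s/(q+s^2)$. By \eqref{eq:close},
\begin{align*}
|\lambda-1|&\leq\sigma/\sqrt\Lambda\leq1/(4\Lambda),\\
|s'-\lambda s|&=\frac{|s'-s|\,q}{q+s^2}\leq\sigma\sqrt{q/\Lambda}.
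\end{align*}
Multiplying the numerator and the denominator in \eqref{eq:kappa} by $\lambda$ leaves their ratio unchanged. Hence $1-\kappa(\cQ)$ and $1-\kappa(\cQ')$ are the ratios of the two coordinates under, respectively,
\begin{align*}
P&=\mathcal{N}(\lambda s,\lambda^2\sigma^2q)\otimes\mathcal{N}(\lambda,\lambda^2\sigma^2),\\
P'&=\mathcal{N}(s',\sigma^2q')\otimes\mathcal{N}(1,\sigma^2).
\end{align*}

In each coordinate, the means differ by $\mathcal{O}(\Lambda^{-1/2})$ standard deviations. The ratio of the standard deviations lies in $[1/2,2]$ and equals $1+\mathcal{O}(1/\Lambda)$. So if a point has standardized coordinate $z$ under one law, with $|z|\leq\sqrt{2\Lambda}$, then under the other law it has standardized coordinate $z'=z+\mathcal{O}(\Lambda^{-1/2})$, and $z'^2-z^2=\mathcal{O}(1)$. Thus, for either law, the two densities are within a constant factor outside a set of probability at most $2e^{-\Lambda}\leq1/m$ under that law. Both inequalities follow.
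\end{proof}

\section{Proof of Lemma~\ref{lem:resample}}\label{app:resample}
We use two tail bounds \cite{hoeffding}. If $Z$ is binomial or hypergeometric with $N$ draws and mean $\mu$, then each of $\PP(Z\geq\mu+t)$ and $\PP(Z\leq\mu-t)$ is at most $e^{-2t^2/N}$ for $t\geq0$, and
\begin{equation}\label{eq:chernoff}
\PP(Z\geq t)\leq(e\mu/t)^t\quad\text{for }t\geq\mu.
\end{equation}
Step 3 below uses the principle that conditioning on an event that is not too rare cannot distort most of many independent pieces. It is familiar from parallel repetition \cite{raz}.

\begin{proof}
If $J=0$, then $g=g'\in\{0,u\}$. In this case $\cG'$ is determined by $\cV'$, and $\cB\cup\cG'$ is a uniform $N$-subset. Hence $F\in\{0,1\}$ and $\EE[F^2]\geq\PP(\cE)$.

Assume from now on that $J\geq1$, so that $N\geq4T$. Extend the reference experiment by a uniform $g$-subset $\cG$ of $\cV'$. Then $\cQ=\cB\cup\cG$ is a uniform $N$-subset of $\cU$. Since $j\in\cS$ and $k\leq n/2$, at least half of $\cU$ is uninfected. Each uninfected member contributes $1$ to $q(\cQ)$, so $\PP(q(\cQ)<T)\leq e^{-N/8}\leq e^{-T/2}$. Let $\cE'$ consist of the members of $\cE$ with $q\geq T$.

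\emph{Step 1: Cells.} For a set with statistics $s$ and $q$, let $\omega$ be the largest power of two not exceeding $\sqrt{1+q+s^2}$. Define the \emph{cell} of the set as
\begin{equation*}
\big(\lfloor\log_2(1+q)\rfloor,\ \omega,\ \lfloor s/(\sigma\omega)\rfloor\big).
\end{equation*}
A member of $\cE$ has total load at most $3n$, because $p_0<1$. All its subsets therefore have $|s|\leq4n$ and $q\leq16n^2$. Since $|s|<2\omega$, their cells lie in a fixed set $\cZ$ of size $K\leq C\Lambda^2/\sigma$.

Call $\cG$ \emph{small} if
\begin{equation*}
q(\cG)\leq\frac{16q(\cQ)}{T},\qquad s(\cG)^2\leq\frac{16(q(\cQ)+s(\cQ)^2)}{T}.
\end{equation*}
Suppose that $\cQ\in\cE'$, that $\cG$ is small, and that $\cG'$ has the same cell as $\cG$. Then
\begin{align*}
|q(\cG')-q(\cG)|&\leq1+q(\cG)\leq17q(\cQ)/T,\\
|s(\cG')-s(\cG)|&\leq\sigma\sqrt{33(q(\cQ)+s(\cQ)^2)/T}.
\end{align*}
As $T=40\Lambda$, the set $\cB\cup\cG'$ is close to $\cQ$, and so it lies in $\cE^+$.

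Given $\cQ$ and $g$, the set $\cG$ is a uniform $g$-subset of $\cQ$. Also, $g/N\leq1/T$ for every $g\in\cJ$. The conditional mean of $q(\cG)$ is thus at most $q(\cQ)/T$, and that of $s(\cG)^2$ is
\begin{equation*}
\frac gNq(\cQ)+\frac{g(g-1)}{N(N-1)}\big(s(\cQ)^2-q(\cQ)\big),
\end{equation*}
which is at most $(q(\cQ)+s(\cQ)^2)/T$. Markov's inequality gives
\begin{equation}\label{eq:small}
\PP(\cQ\in\cE',\ \cG\text{ not small})\leq\PP(\cE')/8.
\end{equation}

\emph{Step 2: Heavy probes.} Given $\cV'$, let $\nu_g(z)$ be the probability that a uniform $g$-subset of $\cV'$ has cell $z$. Put
\begin{equation*}
W(z)=\frac1{|\cJ|}\sum_{g'\in\cJ}\nu_{g'}(z)^2.
\end{equation*}
Call $\cG$ \emph{heavy} if its cell $z$ lies in $\cZ$ and $\nu_g(z)>16KW(z)$. Averaging over $g$ and $\cG$, we obtain
\begin{equation}\label{eq:heavy}
\PP(\cG\text{ heavy}\mid\cV')\leq\sum_{\substack{z\in\cZ\\W(z)>0}}\frac{\EE_g[\nu_g(z)^2]}{16KW(z)}\leq\frac1{16}.
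\end{equation}

\emph{Step 3: Conditioning on $\cE'$.} Choose uniformly random disjoint $u$-subsets $\cV_1,\ldots,\cV_T$ of $\cU$, and let $\cV_0$ be the rest of $\cU$. Independently for $t=1,\ldots,T$, draw $g_t$ uniformly from $\cJ$ and a uniform $g_t$-subset $\cG_t$ of $\cV_t$. Complete their union to an $N$-set $\cQ$ by adding a uniform subset of $\cV_0$ of size $N-\sum_tg_t$.

This completion is always possible. If $N\leq(n-2)/2$, then $\sum_tg_t\leq2JT\leq N\leq|\cV_0|$. Otherwise, $\sum_tg_t\leq Tu<N$ and $|\cV_0|-(N-\sum_tg_t)\geq\bar N-2JT\geq0$.

The construction is invariant under permutations of $\cU$. Therefore each tuple $(\cV_t,g_t,\cG_t,\cQ\setminus\cG_t)$ has the law of $(\cV',g,\cG,\cB)$. Given the sets $\cV_t$, the events that $\cG_t$ is heavy are independent. By \eqref{eq:heavy}, at least half of them occur with probability at most $\exp(-2T(7/16)^2)\leq e^{-T/3}$. Averaging over $t$ yields
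\begin{align*}
&\PP(\cQ\in\cE',\ \cG\text{ heavy})\\
&\quad=\EE\Big[\II(\cQ\in\cE')\frac1T\sum_{t=1}^T\II(\cG_t\text{ heavy})\Big]\leq\frac{\PP(\cE')}2+e^{-T/3}.
\end{align*}
Let $E$ be the event that $\cQ\in\cE'$ and that $\cG$ is small and not heavy. Together with \eqref{eq:small}, the last bound gives
\begin{equation}\label{eq:E}
\PP(E)\geq\frac38\PP(\cE)-2e^{-T/3}\geq\frac13\Big(\PP(\cE)-\frac1m\Big).
\end{equation}

\emph{Step 4: The second moment.} Fix $(\cV',g,\cB)$, and let $\cZ_0\subseteq\cZ$ be the set of cells of those $\cG$ for which $E$ holds. By Step 1, $F\geq\sum_{z\in\cZ_0}\nu_{g'}(z)$ for every $g'$. None of these $\cG$ is heavy, so
\begin{align*}
\PP(E\mid\cV',g,\cB)&\leq\sum_{z\in\cZ_0}\nu_g(z)\leq16K\sum_{z\in\cZ_0}W(z)\\
&\leq\frac{16K}{|\cJ|}\sum_{g'\in\cJ}\Big(\sum_{z\in\cZ_0}\nu_{g'}(z)\Big)^2\\
&\leq16K\,\EE[F^2\mid\cV',g,\cB].
\end{align*}
Taking expectations and using \eqref{eq:E} proves \eqref{eq:resample}.
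\end{proof}

\section{Proof of Theorem~\ref{thm:blind}}\label{app:blind}
We use Bernstein's inequality in the following form \cite{blm}. If $Z_i\leq1$ are independent and $\sum_i\EE[Z_i^2]\leq v$, then for $t>0$,
\begin{equation}\label{eq:bernstein}
\PP\Big(\sum_i(Z_i-\EE[Z_i])\geq\sqrt{2vt}+\frac{2t}3\Big)\leq e^{-t}.
\end{equation}

\begin{proof}
\emph{Step 1: Concentration of the scores.} Fix a block and a merging rule, and condition on $\cV$, $\cB$ and $g$. For distinct $j,l\in\cV$, the difference $X_j-X_l$ is a sum of $M$ independent terms in $[-1,1]$. Each term has second moment $2\varpi_g$ and mean $2\varpi_g\Gamma_r$. Here $\Gamma_r$ is the average of $\Delta_r(\cB\cup\cG')$ over the $g$-subsets $\cG'$ of $\cV\setminus\{j,l\}$, where
\begin{equation*}
\Delta_r=\begin{cases}(1-p_0)^r-(1-p_1)^r&\text{for OR},\\ p_1^r-p_0^r&\text{for AND}.\end{cases}
\end{equation*}
In this step $p_0$ and $p_1$ are defined as in Section~\ref{sec:known}, whatever the order of $x_j$ and $x_l$.

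Apply \eqref{eq:bernstein} with $t=3\Lambda$ to all blocks, both rules and all ordered pairs. With probability at least $1-2mn^2e^{-3\Lambda}\geq1-\delta/2$, we have
\begin{equation}\label{eq:conc}
|X_j-X_l-2\varpi_gM\Gamma_r|\leq\tau
\end{equation}
in all these cases. If $x_j\leq x_l$, then $\Gamma_r\leq0$, so \eqref{eq:conc} rules out the declaration $j\succ l$.

Call a block \emph{good} for a pair with $x_j>x_l$ if $j,l\in\cV$ and $\varpi_gM\Gamma_r^2\geq16\Lambda$ for one of the rules. In a good block,
\begin{equation*}
\tau\leq\big(\sqrt{3/4}+1/8\big)\varpi_gM\Gamma_r<\varpi_gM\Gamma_r,
\end{equation*}
so \eqref{eq:conc} forces $j\succ l$. It remains to find a good block for each pair that satisfies \eqref{eq:main}.

\emph{Step 2: The signal in the reference experiment.} Fix such a pair, and let $N$ maximize $I_{j,l}(N)$. Write $\Delta=p_1-p_0$. With the convention $0/0=0$,
\begin{equation}\label{eq:hchi}
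h\leq\frac{\Delta^2}{p_1}+\frac{\Delta^2}{1-p_0}.
\end{equation}
Suppose that $f=\Delta^2/p_1$ satisfies $\pi_N\EE[f]\geq I_{j,l}/2$, where the mean is over uniform $N$-subsets, and use the OR rule. Otherwise the second term in \eqref{eq:hchi} has this property, and the same argument applies to the AND rule with $(p_0,p_1)$ replaced by $(1-p_1,1-p_0)$.

For integers $\alpha,\beta\geq0$, let $\cE_{\alpha\beta}$ consist of the $N$-subsets with $f\geq2C_1/m$ and
\begin{equation*}
2^{-\alpha-1}<p_1\leq2^{-\alpha},\qquad2^{-\beta-1}<\Delta/p_1\leq2^{-\beta}.
\end{equation*}
On this family, $p_0<1$, $f\leq2^{-\alpha-2\beta}$ and $p_1\geq\Delta\geq f\geq2C_1/m$. In particular, only values of $\alpha$ with $2^\alpha\leq m$ occur. By Lemma~\ref{lem:stable}, every $\cQ'\in\cE_{\alpha\beta}^+$ satisfies
\begin{equation*}
p_1(\cQ')\leq2C_12^{-\alpha},\qquad\Delta(\cQ')\geq2^{-\alpha-\beta}/(8C_1).
\end{equation*}
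Let $r_\alpha\in\cR$ be the largest power of two not exceeding $\max\{1,2^\alpha/(4C_1)\}$. Then $2^\alpha/(8C_1)\leq r_\alpha\leq2^\alpha$ and $(r_\alpha-1)p_1(\cQ')\leq1/2$. Hence
\begin{equation*}
\Delta_{r_\alpha}(\cQ')\geq r_\alpha\Delta(\cQ')\big(1-p_1(\cQ')\big)^{r_\alpha-1}\geq c\,2^{-\beta}.
\end{equation*}

A sum of distinct powers of two is at most twice its largest term, and $\Delta_r\geq0$ everywhere. So for every $\cQ'\subseteq\cU$,
\begin{equation*}
\Delta_{r_\alpha}(\cQ')\geq c\sum_\beta2^{-\beta}\,\II(\cQ'\in\cE^+_{\alpha\beta}).
\end{equation*}
Evaluate $\Gamma_r$ at the configuration $(\cV'\cup\{j,l\},\cB,g')$ of the reference experiment. Let $F_{\alpha\beta}$ be the variable of Lemma~\ref{lem:resample} for $\cE_{\alpha\beta}$. Averaging over $\cG'$ and squaring gives $\Gamma_{r_\alpha}^2\geq c\sum_\beta4^{-\beta}F_{\alpha\beta}^2$. Each $r\in\cR$ equals $r_\alpha$ for at most $C$ values of $\alpha$. Lemma~\ref{lem:resample} therefore yields
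\begin{align}
\sum_{r\in\cR}\frac{\EE[\Gamma_r^2]}{r}&\geq c\sum_{\alpha,\beta}2^{-\alpha-2\beta}\,\EE[F_{\alpha\beta}^2]\notag\\
&\geq\frac{c\sigma}{\Lambda^2}\Big(\EE[f]-\frac Cm\Big)\geq\frac{c\sigma I_{j,l}}{\Lambda^2\pi_N}.\label{eq:signal}
\end{align}
The last step uses $\EE[f]\geq I_{j,l}/2\geq C_0/(2m)$ with $C_0$ large.

\emph{Step 3: Comparison with an actual block.} Since $u+2\geq n/(2T)$, a block has $j,l\in\cV$ with probability at least $1/(8T^2)$. The normalizing sum of each distribution $\mathsf{H}_a$ is at most $4\Lambda$.

For $g\in\cJ$, the base size $N-g$ lies in $\{0,\ldots,n-u-2\}$, within distance $\bar N$ of an endpoint. As $\bar N+1\leq4T|\cJ|$, this size has probability at least $1/(16\Lambda T|\cJ|)$. Each $g'\in\cJ$ is within distance $2J$ of an endpoint of $\{0,\ldots,u\}$, so it has probability at least $1/(8\Lambda|\cJ|)$. Consequently, the law of the configuration of a block is at least $\eta$ times its law in the reference experiment, where $\eta=1/(1024\Lambda^2T^3)\geq c\Lambda^{-5}$.

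We also have $\varpi_{g'}\geq\pi_N/8$ for $g'\in\cJ$. If $u=0$, this holds because $\varpi_{g'}=1/2$. If $u\geq1$, then $T(u+1)\leq n$ and
\begin{equation*}
\varpi_{g'}\geq\frac{J+1}{2(u+1)}\geq\frac{\bar N+1}{8n}\geq\frac{\pi_N}8.
\end{equation*}

\emph{Step 4: Counting good blocks.} Fix $r$ and a configuration with $\Gamma_r>0$. Let $M$ be the least power of two that is at least $16\Lambda/(\varpi_{g'}\Gamma_r^2)$. A block with parameters $(r,M)$ and this configuration is good. The number of blocks with these parameters is
\begin{equation*}
\Big\lfloor\frac{m_0}{rM}\Big\rfloor\geq\frac{m_0\pi_N\Gamma_r^2}{256\Lambda r}-1,
\end{equation*}
which remains true if $M>m$. Now use Step 3, \eqref{eq:signal} and $|\cR|\leq2\Lambda$. The expected number of good blocks is at least
\begin{equation*}
\eta\sum_{r\in\cR}\Big(\frac{m_0\pi_N\EE[\Gamma_r^2]}{256\Lambda r}-1\Big)\geq\frac{c\,m\sigma I_{j,l}}{\Lambda^{10}}-2\Lambda.
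\end{equation*}
By \eqref{eq:main}, this is at least $3\Lambda$ when $C_0$ is large. The blocks are independent, so the probability that none is good is at most $e^{-3\Lambda}$. A union bound over pairs adds at most $n^2e^{-3\Lambda}\leq\delta/2$ to the failure probability.

Finally, $j\in\hat{\cS}$ exactly when $j\succ l$ for some $l$. This gives the claims about $\hat{\cS}$, and the sufficiency of \eqref{eq:compete} follows from Theorem~\ref{thm:known}.
\end{proof}

\section{Proof of Theorem~\ref{thm:price}}\label{app:price}
The hard instances have one weak positive $j$ of load $\gamma$ and some helpers of a common load $d$. All other samples, including $l$, are uninfected. We first record an averaging inequality that holds for any $\sigma$.

Suppose that $\cQ$ contains a helper, and regard $p_0$ and $p_1$ as functions of $d$. Replacing $l$ by $j$ adds at most $3\gamma/2$ to the weighted sum, while increasing $d$ by $3\gamma$ adds at least that much. Hence $p_1(d)\leq p_0(d+3\gamma)$. For every nondecreasing function $\Psi$ on $[0,1]$, a shift of the integration variable gives
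\begin{equation}\label{eq:average}
\frac1D\int_D^{2D}\!\big(\Psi(p_1)-\Psi(p_0)\big)\,\mathrm{d}d\leq\frac{3\gamma}D\big(\Psi(1)-\Psi(0)\big).
\end{equation}

\begin{proof}
Let $C_2\geq100$ be a constant chosen below, and put
\begin{gather*}
m_1=C_2\sigma m,\qquad D=\max\{n/m_1,\,1/(2\sigma)\},\\
\vartheta=\sqrt{n/(Dm_1)},\qquad\gamma=\vartheta\sigma D.
\end{gather*}
Then $D\leq n/100$ and $\vartheta\leq1$, and either $\vartheta=1$ or $\gamma<1/2$. By \eqref{eq:cond}, taking $n$ large makes $\sigma$ small and both $D$ and $\emax/\sigma$ large. For $d\in[D,2D]$, let $x^{(d)}$ have $\lfloor n/(100D)\rfloor$ helpers of load $d$ and one weak positive of load $\gamma$.

\emph{Step 1: An informed scheme.} We run two sets of random pools together. The pools of the first set have size $\lfloor D/3\rfloor$, and such a pool is positive exactly when it contains a helper. In each test, a given non-helper lies in a negative pool with probability at least $cD/n$. So $C(n/D)\ln n\leq Cm_1\ln n$ tests identify the helpers with probability at least $0.9$.

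The pools of the second set have size $\lfloor d\rfloor$, and the decoder keeps those with exactly one helper. Without the weak positive, the weighted sum of a kept pool is
\begin{equation*}
(d-\lfloor d\rfloor)+(d-1)\epsilon+\xi.
\end{equation*}
Here $\epsilon$ is the error of the helper, and $\xi$ is centered with variance at most $2D\sigma^2$. We have $d-\lfloor d\rfloor\leq2\sigma D$, and $|\xi|\leq\sigma D$ with probability at least $1/2$. The independent term $(d-1)\epsilon$ has density at least $c/(\sigma D)$ on $[-4\sigma D,4\sigma D]$. The weak positive adds at least $\gamma/2$ to the sum, so $p_1-p_0\geq c\vartheta$.

Score each non-helper by the number of kept positive pools that contain it. A uniform $(\lfloor d\rfloor-1)$-subset of $\cU$ contains exactly one helper with probability at least $c$. So each test contributes a term with mean at least $c\vartheta D/n$ and second moment at most $CD/n$ to the score difference between $j$ and $l$. By \eqref{eq:bernstein} and a union bound over $l$, the weak positive has the highest score with probability at least $0.9$ after $Cn\ln n/(D\vartheta^2)=Cm_1\ln n$ tests. Hence $m^*(x^{(d)})\leq Cm_1\ln n$ for every $d$.

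\emph{Step 2: Any pool size is poor on average.} Fix $N$, and let $i$ be the number of helpers in a uniform $N$-subset $\cQ$ of $\cU$. The law of $i$ does not depend on $d$.

If $i=0$, then $h(\cQ)=0$ unless $\gamma\geq1$ and $N+1\leq3\gamma$. In that case $\vartheta=1$, and the contribution to $I_{j,l}(N)$ is at most $2\pi_N\leq6\gamma/n=6\sigma/m_1$.

If $i\geq1$, condition on all errors except that of one helper. The two weighted sums are then translates of $(d-1)\epsilon$ that differ by at most $3\gamma/2$. Two unit-variance Gaussians whose means differ by $a$ are at Hellinger distance at most $a/2$. Truncation moves each law by at most $\sqrt2e^{-\Lambda}$ in this distance. Since $\vartheta^2\geq100/m_1\geq1/m$ for large $n$, we obtain
\begin{equation*}
\sqrt{h(\cQ)}\leq\frac{3\gamma}{4\sigma(d-1)}+3e^{-\Lambda}\leq5\vartheta.
\end{equation*}
Also, $\sqrt h\leq\Psi(p_1)-\Psi(p_0)$ for $\Psi(t)=\sqrt t-\sqrt{1-t}$. By \eqref{eq:average}, the average of $h(\cQ)$ over $d$ is at most $5\vartheta\cdot6\gamma/D=30\vartheta^2\sigma$.

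Still assuming $i\geq1$, we have $h(\cQ)=0$ unless $N+1\leq3(2iD+\gamma)\leq9iD$. Put $t=(N+1)/(9D)$. Then $\EE[i]\leq9t/50$, and \eqref{eq:chernoff} gives
\begin{equation*}
\pi_N\,\PP(i\geq t)\leq(9D/n)\,t\,2^{-t}\leq9D/n.
\end{equation*}
Since $\vartheta^2D/n=1/m_1$, the average of $I_{j,l}(N)$ over $d$ is at most $276\sigma/m_1$ for every $N$.

\emph{Step 3: Conclusion.} Take $C_2=2500$. For any random matrix with at most $m$ rows, the average over $d$ of the left side of \eqref{eq:lecam} is at most $276/C_2<1/8$. By Theorem~\ref{thm:known}, some $x^{(d)}$ is not recovered by any decoder. Step 1 now gives the first assertion and the lower bound in \eqref{eq:price}. The upper bound follows from \eqref{eq:compete}.
\end{proof}

\section{Proofs of the Propositions}\label{app:examples}
\begin{proof}[Proof of Proposition~\ref{prop:lognormal}]
Condition \eqref{eq:cond} holds for $m\leq n^3$ and large $n$. By Theorems~\ref{thm:known} and~\ref{thm:blind}, it suffices to show that $I(x)=n^{\theta-2+o(1)}$. Put $D=\exp((\ln n)^{2/3})$ and $\gamma=\min\{1/D,\sigma\}$. With probability $1-o(1)$, all positive loads lie in $[1/D,D]$, one of them is below $1$, and at least $kn^{-o(1)}$ of them lie in $[2-\gamma,2-\gamma/2]$.

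For the upper bound, take $j\in\cS$ with $x_j<1$. If $h(\cQ)>0$, then $\cQ$ contains at least $t=\max\{1,(N+1)/(6D)\}$ positives. By \eqref{eq:chernoff}, this has probability at most $\zeta^t$, where $\zeta=6eDk/(n-2)\to0$. Therefore
\begin{equation*}
I_j\leq\max_{t\geq1}\frac{12Dt\zeta^t}n=\frac{12D\zeta}n=n^{\theta-2+o(1)}.
\end{equation*}

For the lower bound, take any $j\in\cS$ and $N=1$. Let $\cQ=\{i\}$ with $x_i\in[2-\gamma,2-\gamma/2]$. The errors are symmetric and $x_i+x_j\geq2$, so $p_1\geq1/2$. Similarly,
\begin{equation*}
p_0\leq\tfrac12-\PP(0\leq\epsilon_iw_i-\epsilon_0<\gamma/2)\leq\tfrac12-c\gamma/\sigma.
\end{equation*}
The last step holds because $\PP(|\epsilon_i|\leq\sigma)\geq c$ and $\epsilon_0$ has density at least $c/\sigma$ on $[-2\sigma,2\sigma]$. Thus $h(\cQ)\geq(p_1-p_0)^2\geq n^{-o(1)}$. Since $\pi_1\geq1/n$, we get $I_j\geq n^{\theta-2-o(1)}$ uniformly in $j$.
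\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bernoulli}]
Let $k=\lfloor n/2\rfloor$. Take a weak positive $j$ of load $1/2$, a helper of load $7/4$, and $k-2$ strong positives of load $2n$. As $\emax\leq1/10$, all outcomes are deterministic. A pool is positive exactly when it contains a strong positive, consists of the helper alone, or consists of the helper and $j$. Testing all singletons and pairs identifies the support, so $m^*(x)\leq n^2$.

A successful scoring algorithm must rank $j$ above a given uninfected sample $l$. Their order depends only on their two columns, the outcomes and the tie-breaking rule. Let $p$ be the pooling probability, and let $\bar p_0,\bar p_1$ be the averages of $p_0,p_1$ over a Bernoulli subset of $\cU$. Then
\begin{gather*}
\bar p_1-\bar p_0=p(1-p)^{n-3},\qquad1-\bar p_0\geq(1-p)^{n-2},\\
\bar p_1\geq1-(1-p)^{k-2}\geq c\min\{1,np\}.
\end{gather*}
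By \eqref{eq:hchi}, exchanging $x_j$ and $x_l$ changes the law of $(A_{i,j},A_{i,l},y_i)$ by a squared Hellinger distance of at most
\begin{equation*}
\frac{Cp^3(1-p)^{2n-6}}{\min\{1,np\}}+2p^3(1-p)^{n-4}\leq\frac C{n^3}.
\end{equation*}
These triples are independent over $i$. The two-point argument of Appendix~\ref{app:known} gives $m\geq cn^3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:edge}]
Both parts use one helper of load $d$ and one weak positive of load $\gamma=1/2$. Every pool without the helper is negative.

1) Let $d=P-1/4$ for an integer $P\in[n/4,n/2]$. A pool of size $P$ is positive exactly when it contains both positives. Intersecting the positive pools among $C\ln n$ random pools of this size recovers the support, so $m^*(x)\leq C\ln n$. On the other hand, $I_{j,l}(N)=0$ unless $N+1=P$. Its average over $P$ is thus at most $C/n$. By \eqref{eq:lecam}, every scheme with at most $cn$ tests fails for some $P$.

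2) In this part the constants may depend on $\sigma$ and $\emax$. Let $d\in[n/4,n/2]$. The informed scheme finds the helper by individual tests. It also tests random pools of size $1+\lfloor(1+\emax)(d-1)-2\sqrt n\rfloor$. Such a pool, containing the helper but not the weak positive, is positive if and only if
\begin{equation*}
(\emax-\epsilon)(d-1)\leq a+\xi.
\end{equation*}
Here $\epsilon$ is the error of the helper, $a\in[2\sqrt n,2\sqrt n+1]$ is fixed, and $\xi$ is centered with variance at most $n/4$. The weak positive adds between $1/4$ and $3/4$ to the right side. The left side is independent of the other errors and has density $\Theta(1/n)$ on $[0,2\emax(d-1)]$. Hence $p_1\leq C/\sqrt n$ and $p_1-p_0\geq c/n$. Score the non-helpers by their numbers of positive pools. Then \eqref{eq:bernstein} gives $m^*(x)\leq Cn^{3/2}\ln n$.

For any $\cQ$ that contains the helper, the same density bound gives $p_1-p_0\leq C/n$. By \eqref{eq:hchi}, we have $h\leq\Psi(p_1)-\Psi(p_0)$, where
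\begin{equation*}
\Psi(v)=\int_0^v\Big(\min\Big\{1,\frac C{nt}\Big\}+\min\Big\{1,\frac C{n(1-t)}\Big\}\Big)\mathrm{d}t.
\end{equation*}
Since $\Psi(1)\leq C\ln n/n$, inequality \eqref{eq:average} with $D=n/4$ bounds the average of $I_{j,l}(N)$ over $d$ by $C\ln n/n^2$. By \eqref{eq:lecam}, every scheme with at most $cn^2/\ln n$ tests fails for some $d$.
\end{proof}

\end{document}
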